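\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\k{\mathbf{k}}
\def\K{\mathbf{K}}
\def\R{\mathcal{R}}
\def\RR{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\LL{\mathcal{L}}
\def\id{\mathrm{id}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Tomography with an unknown response curve]
{Self-calibration in an inverse regression:\\ tomography with an unknown response curve}
\author{Claude}
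\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Radon regression model of computed tomography when the line integrals are observed through an unknown, smooth, increasing response curve, as happens under beam hardening. We prove that, for almost every image, a single scan determines both the curve and the image up to scale. An explicit estimator recovers the image at the rate that is optimal when the curve is known. For images of smoothness greater than $1/2$ it also recovers the curve at a nearly parametric rate, which yields a test of the linear model. The exceptional images cannot be dispensed with: near the Shepp--Logan phantom no polynomial rate is attainable.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A computed tomography (CT) scanner sends X-rays through a body along many lines and records how much of each beam is lost. The statistical theory of CT assumes that the logarithmic loss is, up to noise, the integral of an attenuation profile $g$ along the line. This is correct only for an ideal detector and a beam of a single energy. A real tube emits a spectrum, whose soft part is absorbed first, and the recorded loss is a nonlinear function of the line integral. We therefore consider the inverse regression model
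\begin{equation}\label{model}
Y_\k=\Lambda\big(\R g(z_\k)\big)+\varepsilon_\k,\qquad \k\in\K .
\end{equation}
The $n$ design points $z_\k$ describe the rays, the errors $\varepsilon_\k$ are independent and centred, the image $g$ is supported in the unit disc, and
\begin{equation}\label{radon}
\R g(s,\phi):=\int_\RR g(s\theta+t\theta^\perp)\,dt,\qquad
\theta=(\cos\phi,\sin\phi),\quad \theta^\perp=(-\sin\phi,\cos\phi),
\end{equation}
is its Radon transform. Both $g$ and the increasing \emph{response curve} $\Lambda$ are unknown. For a body made of one material of varying density, the Beer--Lambert law gives
\begin{equation}\label{beer}
\Lambda(t)=-\log\int e^{-\mu t}\,S(d\mu),
\end{equation}
where the probability measure $S$, with compact support in $(0,\infty)$, depends on the tube, the detector and the material (see \cite{Buzug} and \cite{GuDog}). This effect is called beam hardening. We do not assume the form \eqref{beer}.

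For $\Lambda=\id$ the optimal rates of convergence are well understood (see \cite{JS}, \cite{KT} and \cite{Kerk}, among others). \cite{Kutta} took up the question of how this linear model can be validated, and proved a functional central limit theorem for the empirical process of its residuals. Their result takes the linear form of the regression function for granted. In this paper we ask whether that assumption can itself be checked, and whether it can be dropped altogether, using nothing but the scan at hand.

In a direct regression, or in a convolution model with dense range, one cannot expect this, because $\Lambda$ can be absorbed into the unknown function. The Radon model is different. The singular functions in which \cite{Kutta} expand the data do not span the whole data space; for example, $e^{2i\phi}$ is orthogonal to all of them. This reflects the simplest of the Helgason--Ludwig conditions, namely that every view sees the same total mass:
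\begin{equation}\label{mass}
\int \R g(s,\phi)\,ds=\int g(x)\,dx\qquad\text{for all }\phi .
\end{equation}
A nonlinear response will usually destroy \eqref{mass}, although it never does so for a radial image.

In practice the data are linearized by a polynomial obtained from prior knowledge or from a calibration scan (see \cite{Herman}). \cite{Mou} proposed to fit this polynomial by restoring the Helgason--Ludwig conditions, and related algorithms are due to \cite{Kingston} and \cite{Abdurahman}. \cite{GuDog} estimate $S$ and a discretized image jointly by penalized likelihood. The statistical accuracy of these methods has been assessed by experiments. On the theoretical side, \cite{Park}, \cite{Palacios} and \cite{Katsevich} describe the streaks that a nonlinearity creates along lines tangent to two edges. The closest result to ours is that of \cite{Wang}. For noiseless data containing a nonlinear function of the Radon transform of the indicator of strictly convex metal bodies, he recovers the nonlinearity from these streaks. We are not aware of an identification theorem for general images in model \eqref{model}, or of any rate of convergence. Statistical results on unknown operators typically use additional observations of the operator (see \cite{CavHen} and \cite{HofRei}). For additive regression with an unknown link function, optimal rates were obtained by \cite{HorMam}.

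Our main result is that \emph{almost every image calibrates the scanner}. We start from an arbitrary image, which may have edges, and add an arbitrarily faint random texture. With probability one, condition \eqref{mass} alone then determines every sufficiently smooth response curve up to scale, with H\"older stability. As a consequence, an image of smoothness $\alpha$ can be estimated at the rate $n^{-\alpha/(2\alpha+3)}$, which cannot be improved even if $\Lambda$ is known. For $\alpha>1/2$ the curve can be estimated, and linearity tested, at a rate arbitrarily close to $n^{-1/2}$. We also show that some such genericity is needed. Near a nonnegative image with a smooth convex outer layer no method attains a polynomial rate, whatever the structure inside.

In Section \ref{sec2} we specify the model and construct the estimators. Section \ref{sec3} contains the results. Their proofs are given in Appendix \ref{appA}, and Appendix \ref{appB} supplies the analytic estimates on which they rely.

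\section{Estimation in the indirect regression model with unknown response}\label{sec2}

\subsection{The Radon transform and the response curve}

The function $\R g$ vanishes for $|s|>1$ and satisfies $\R g(-s,\phi+\pi)=\R g(s,\phi)$. We regard it as a function on the torus $\T:=[-\pi,\pi]^2$. By $\Pi_t$ we denote the orthogonal projection of $L^2(\T)$ onto the span of $\{e^{i(js+l\phi)}:|j|,|l|\le t\}$. Lebesgue norms are written $\|\cdot\|_p$, and $\|f\|_I$ is the supremum of $|f|$ over an interval $I$. With $\F g(\xi):=\int g(x)e^{-ix\cdot\xi}dx$, and $\F_1$ the Fourier transform in $s$, the projection theorem reads
\begin{equation}\label{slice}
\F_1\R g(\sigma,\phi)=\F g(\sigma\theta).
\end{equation}

The body occupies a nonempty open subset $\Omega$ of the unit disc, which need not be known. We assume that
\begin{equation}\label{layer}
\mathrm{area}\{x\in\Omega:\mathrm{dist}(x,\partial\Omega)\le\delta\}\le C\delta\qquad\text{for all }\delta>0,
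\end{equation}
as is true for any finite union of Lipschitz domains. For $\alpha\ge1/2$ let $\G(\alpha)$ be the class of bounded measurable functions $g$ that vanish outside $\Omega$ and satisfy
\begin{equation}\label{class}
\sup_{t\ge1}\;t^{2\alpha}\int_{|\xi|>t}|\F g(\xi)|^2\,d\xi<\infty .
\end{equation}
For $\alpha=1/2$ we require in addition that $\R g$ be H\"older continuous with exponent $1/2$. The class $\G(1/2)$ contains discontinuous images, such as linear combinations of indicators of ellipses. Throughout the paper,
\[
a:=\alpha+\tfrac12,\qquad
\kappa:=\begin{cases}\min\{\alpha-\frac12,\frac12\},&\alpha>\frac12,\\ \frac12,&\alpha=\frac12,\end{cases}
\qquad
d_n:=\begin{cases}n^{-1/2},&\alpha>\frac12,\\ n^{-1/4},&\alpha=\frac12.\end{cases}
\]

The pairs $(\Lambda,g)$ and $(\Lambda(\cdot/c),cg)$ produce the same data, so the unit of attenuation has to be fixed by convention. We do this by setting $\Lambda'(0)=1$. For an integer $\beta\ge2$ define
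\[
\LL(\beta):=\Big\{\Lambda\in C^\beta(\RR):\ \Lambda(0)=0,\ \Lambda'(0)=1,\ \Lambda'\ge A^{-1},\ \max_{1\le j\le\beta}\|\Lambda^{(j)}\|_\infty\le A\Big\}.
\]
The number $A>1$ is arbitrary and only affects constants. If $S$ has mean one, the curve \eqref{beer} is real analytic and lies in each $\LL(\beta)$ for a suitable $A$. We use the notation
\[
U:=\R g,\qquad m:=\Lambda\circ U,\qquad h:=\Lambda^{-1},\qquad I:=U(\T),\qquad J:=m(\T).
\]

\begin{proposition}\label{prop1}
Let $g\in\G(\alpha)$. Then $U$ has a version that is H\"older continuous with exponent $\kappa$, and for every $\phi$ and every interval $V$
\begin{equation}\label{strip}
\int_V U(s,\phi)\,ds=\int_{\{x\cdot\theta\in V\}}g(x)\,dx .
\end{equation}
If $\beta>a+1$, then $\|m-\Pi_tm\|_2\le Ct^{-a}$ for all $t\ge1$, uniformly in $\Lambda\in\LL(\beta)$.
\end{proposition}

We always work with the continuous version. Thus $I$ and $J$ are compact intervals containing $0$. Only the restriction of $\Lambda$ to $I$, or equivalently that of $h$ to $J$, enters the data.

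\subsection{Design}

We use the parallel beam grid of \cite{Kutta}. For $p,q\in\mathbb N$ let $\K:=\{0,\dots,q-1\}\times\{0,\dots,p-1\}$, $n:=pq$ and
\[
B_\k:=\Big[\frac{k_1}{q},\frac{k_1+1}{q}\Big]\times\Big[\frac{2\pi k_2}{p},\frac{2\pi(k_2+1)}{p}\Big].
\]
The mirrored cell $B_\k^*:=\{(-s,\phi+\pi):(s,\phi)\in B_\k\}$ describes the same lines.

\begin{assumption}\label{ass}
The ratio $p/q$ is bounded away from $0$ and $\infty$, and $z_\k$ is an arbitrary point of $B_\k$. The errors are independent and centred, and $\E|\varepsilon_\k|^3$ is bounded uniformly in $\k$ and $n$.
\end{assumption}

The errors need not be identically distributed, so their law may depend on the signal. \cite{Kutta} divide \eqref{radon} by the length of the chord. Multiplying their observations by this length gives model \eqref{model} with $\Lambda=\id$.

\subsection{The self-calibrating estimator}

The estimator is computed in three steps. First let $Y$ be the function on $\T$ that equals $Y_\k$ on $B_\k\cup B_\k^*$ and vanishes for $|s|>1$. We estimate $m$ by the spectral cutoff
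\begin{equation}\label{pilot}
\hat m:=\Pi_{t_n}Y,\qquad t_n\asymp n^{1/(2\alpha+3)} .
\end{equation}

Next we measure the violation of \eqref{mass} by the seminorm
\[
D(f):=\bigg(\sum_{l\ne0}l^{-4}\,\Big|\int_\T f(s,\phi)e^{-il\phi}\,ds\,d\phi\Big|^2\bigg)^{1/2}.
\]
It satisfies $D(f)\le C\|f\|_1$, and it vanishes on constants and on Radon transforms. In particular $D(h\circ m)=0$. For $N\ge2$ let $\mathcal P_N$ be the set of polynomials $y+c_2y^2+\dots+c_Ny^N$, and define
\begin{equation}\label{hhat}
\hat h\in\operatorname*{argmin}_{P\in\mathcal P_N}D(P\circ\hat m).
\end{equation}
This is a linear least squares problem in $c_2,\dots,c_N$. If it has several solutions, we take the one of least Euclidean norm.

Finally we apply filtered backprojection to the linearized data:
\begin{equation}\label{ghat}
\hat g:=\mathcal B_{t_n}(\hat h\circ\hat m),\qquad
\mathcal B_tf(x):=\frac1{8\pi^2}\int_{-\pi}^{\pi}\int_{-t}^{t}|\sigma|\,\F_1f(\sigma,\phi)\,e^{i\sigma x\cdot\theta}\,d\sigma\,d\phi .
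\end{equation}
Here $f$ is extended by zero to $|s|>\pi$.

\begin{remark}
The idea behind \eqref{hhat}, to fit a polynomial by a consistency condition, goes back at least to \cite{Mou}. What has to be shown is that this criterion singles out $h$, and that the least squares problem does not become too ill-conditioned as $N$ grows.
\end{remark}

\section{Identification and rates of convergence}\label{sec3}

We first give a name to the property on which the success of \eqref{hhat} depends.

\begin{definition}\label{def}
A nonzero image $g\in\G(\alpha)$ is \emph{calibrating of order} $r\in\mathbb N$ if there is a constant $C$ such that
\begin{equation}\label{calib}
\|P''\|_I\le C\,N^r\,D(P\circ U)
\end{equation}
for all $N\ge2$ and all real polynomials $P$ of degree at most $N$.
\end{definition}

To describe a typical image, fix a nonzero, nonnegative, radial $C^\infty$ function $\psi$ with support in $\{|x|<1/2\}$. Let $Z_\nu$ be the set of points $x\in2^{-\nu}\mathbb Z^2$ for which the closed disc with centre $x$ and radius $2^{-\nu-1}$ lies in $\Omega$. For $\tau\ge\alpha$ we define the \emph{texture}
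\begin{equation}\label{texture}
W:=\sum_{\nu=0}^\infty W_\nu,\qquad W_\nu:=2^{-\nu\tau}\sum_{x\in Z_\nu}\xi_{\nu,x}\,\psi\big(2^\nu(\cdot-x)\big),
\end{equation}
where the $\xi_{\nu,x}$ are independent and uniformly distributed on $[0,1]$. The texture is nonnegative and vanishes outside the body. It can be made arbitrarily faint by scaling $\psi$, and it has any prescribed finite number of derivatives if $\tau$ is large.

\begin{theorem}\label{thm1}
For $\tau\ge\alpha\ge1/2$ there is an integer $r=r(\alpha,\tau)$ with the following property. For every $g_0\in\G(\alpha)$, the image $g=g_0+W$ belongs to $\G(\alpha)$ and is almost surely calibrating of order $r$.
\end{theorem}

Since $g_0$ is arbitrary, this is a statement of the type that \cite{HSY} proposed as the meaning of ``almost every'' in a function space. Its first consequence is that model \eqref{model} is identified. The competing image in the next result is not required to be calibrating or close to $g$.

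\begin{corollary}\label{cor1}
Let $g$ be calibrating of order $r$ and let $\beta>r+2$. There is a constant $C$ such that for all $\Lambda,\tilde\Lambda\in\LL(\beta)$ and $\tilde g\in\G(\alpha)$ with $\delta:=\|\tilde\Lambda\circ\R\tilde g-\Lambda\circ\R g\|_2\le1$,
\begin{equation}\label{holder}
\|\tilde\Lambda-\Lambda\|_I+\|\R\tilde g-\R g\|_2\le C\,\delta^{\,1-r/(\beta-2)} .
\end{equation}
In particular, $\delta=0$ implies $\tilde\Lambda=\Lambda$ on $I$ and $\tilde g=g$ almost everywhere.
\end{corollary}

We turn to the estimators, and begin with two bounds for the first step.

\begin{lemma}\label{lem1}
Let Assumption \ref{ass} hold, $g\in\G(\alpha)$ and $\beta>a+1$. Then, uniformly in $\Lambda\in\LL(\beta)$,
\[
\E\|\hat m-m\|_2^2=\mathcal O(t_n^{-2a}),\qquad \E\|\hat m-m\|_\infty=\mathcal O(t_n^{-\kappa/2}).
\]
\end{lemma}

The criterion in \eqref{hhat} averages over the detector. For $\alpha>1/2$ it is therefore estimated more accurately than $m$ itself.

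\begin{lemma}\label{lem2}
Under the assumptions of Lemma \ref{lem1}, $\E D(h\circ\hat m)=\mathcal O(d_n)$ uniformly in $\Lambda\in\LL(\beta)$.
\end{lemma}

By Theorem \ref{thm1}, the next result applies to almost every image.

\begin{theorem}\label{thm2}
Let Assumption \ref{ass} hold, let $g\in\G(\alpha)$ be calibrating of order $r$, and let $\eta>0$. There are $\gamma>0$ and $\beta\in\mathbb N$, depending only on $\alpha$, $r$ and $\eta$, such that for $N=\lceil n^\gamma\rceil$, uniformly in $\Lambda\in\LL(\beta)$,
\begin{align}
\|\hat g-g\|_2&=\mathcal O_P\big(n^{-\alpha/(2\alpha+3)}\big),\label{rateg}\\
\|\hat h-h\|_J+\|\hat h'-h'\|_J&=\mathcal O_P\big(n^\eta d_n\big).\label{rateh}
\end{align}
For a fixed real analytic $\Lambda\in\LL(\beta)$, such as \eqref{beer}, both statements hold for $N=\lceil\log^2n\rceil$, with $n^\eta$ replaced by a power of $\log n$. If $N$ is fixed and $h$ coincides with an element of $\mathcal P_N$ near $J$, they hold with $n^\eta$ replaced by $1$.
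\end{theorem}

The linear model can now be validated by means of the statistic
\[
S_n:=\max_{z\in\T}|\hat h'(\hat m(z))-1| .
\]

\begin{corollary}\label{cor2}
Under the assumptions of Theorem \ref{thm2} with $N=\lceil n^\gamma\rceil$, consider the test that rejects the hypothesis ``$\Lambda=\id$ on $I$'' if $S_n>n^{2\eta}d_n$. Its level over $\LL(\beta)$ tends to $0$. Its power tends to $1$, uniformly over all $\Lambda\in\LL(\beta)$ with $\|\Lambda'-1\|_I\ge n^{3\eta}d_n$.
\end{corollary}

For Gaussian errors and known $g$, the Kullback--Leibler divergence between two curves is at most $Cn\|\tilde\Lambda-\Lambda\|_I^2$. Hence, for $\alpha>1/2$, the rates in \eqref{rateh} and Corollary \ref{cor2} are optimal up to an arbitrarily small power of $n$. The rate \eqref{rateg} is the classical minimax rate for the linear model. The next result shows that it remains optimal after a null set of images has been discarded, so that ignorance of $\Lambda$ costs nothing in rate.

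\begin{proposition}\label{prop2}
Let $g=g_0+W$ with $g_0\in\G(\alpha)$ and $\tau=\alpha$, let $\Lambda\in\LL(2)$, and let the errors be standard normal and independent of $W$. For every $\delta>0$ there is a $c>0$ such that all estimators $\tilde g_n$, even those that use $\Lambda$ and $g_0$, satisfy
\[
\limsup_{n\to\infty}\PP\big(\|\tilde g_n-g\|_2\le c\,n^{-\alpha/(2\alpha+3)}\big)\le\delta .
\]
The probability refers to both the texture and the errors.
\end{proposition}

One might hope that only special symmetries, such as radial symmetry, prevent self-calibration. Our last result shows that a smooth outer layer is enough.

\begin{theorem}\label{thm3}
Let $\Omega$ be convex with a $C^\infty$ boundary of positive curvature. Suppose that $g\in\G(\alpha)$ is nonnegative and that $g(x)=\mathrm{dist}(x,\partial\Omega)^\lambda\,b(x)$ for $x\in\Omega$ near $\partial\Omega$, where $\lambda\ge0$ and $b$ is positive and $C^\infty$ in a neighbourhood of $\partial\Omega$. Then for all $\beta\ge2$ and $\eta>0$ there are $\Lambda_n\in\LL(\beta)$ and $g_n\in\G(\alpha)$ with $\|g_n-g\|_{C^\beta}\to0$ such that, for large $n$,
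\[
\|g_n-g\|_2\ge n^{-\eta},\qquad\|\Lambda_n-\id\|_I\ge n^{-\eta},
\]
whereas $\|\Lambda_n\circ\R g_n-\R g\|_\infty=\mathcal O(n^{-j})$ for every $j$. In particular $g$ is not calibrating. For standard normal errors, the total variation distance between the laws of the data under $(\Lambda_n,g_n)$ and $(\id,g)$ tends to $0$.
\end{theorem}

Thus no estimator of the image or of the curve converges at a polynomial rate, uniformly over $\LL(\beta)$ and a neighbourhood of such an image, however large $\beta$ is. This includes estimators that use all the Helgason--Ludwig conditions. The case $\lambda=0$ covers the Shepp--Logan phantom. By Theorem \ref{thm1}, the same phantom becomes calibrating once an arbitrarily faint texture is added.

\begin{remark}
The order $r$ that comes out of our proof is large, and we have not tried to optimize it. The constant in \eqref{calib} depends on the image. Theorem \ref{thm2} is therefore an asymptotic statement and gives no guarantee at a given sample size. We do not determine the smallest admissible $\beta$, and we do not treat a data driven choice of $t_n$.
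\end{remark}

\appendix

\section{Proofs and technical details}\label{appA}

The letters $c$ and $C$ stand for positive constants that may change at each occurrence. They never depend on $n$, on $N$, or on the particular $\Lambda\in\LL(\beta)$. The polynomial inequalities \eqref{markov}--\eqref{jackson} are collected in Appendix \ref{appB}.

\subsection{Proof of Theorem \ref{thm1}}

Two small bumps in the image interact in $P\circ U$ only along the line that joins them, and the strength of the interaction is given by $P''$. This is the mechanism behind the streaks in \cite{Park} and \cite{Wang}. We arrange many pairs of bumps so that each pair interacts in a view of its own. We then combine a net with a small ball estimate, as is done for the smallest singular value of a tall random matrix (see \cite{Litvak}), and use the decoupling inequality of \cite{CTV}.

The bumps of one level have disjoint supports, so the derivatives of $W_\nu$ of order $j$ are bounded by $C2^{\nu(j-\tau)}$. For a fixed integer $j>\tau$ it follows that
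\begin{align*}
\Big(\int_{|\xi|>t}|\F W_\nu|^2\Big)^{1/2}&\le C2^{-\nu\tau}\min\{1,(2^\nu/t)^j\},\\
|\R W_\nu(z)-\R W_\nu(z')|&\le C2^{-\nu\tau}\min\{1,2^\nu|z-z'|\}.
\end{align*}
Summation over $\nu$ gives $g\in\G(\alpha)$. It also shows that $\|g\|_\infty$ and the $\kappa$-H\"older norm of $U$ are bounded by a constant, for all values of the coefficients in $[0,1]$. Almost surely $g\ne0$, and then the length $|I|$ is positive.

For large $N$ put
\[
L:=16(N+1),\qquad\rho:=N^{-5/\kappa},\qquad\delta:=\rho N^{-5},\qquad\ell:=\delta\rho/L^2,
\]
and let $\nu$ be the smallest integer with $2^{-\nu}\le\ell/N$. Since $2^{-\nu}\le\rho^2$ and $\tau\ge1/2$,
\begin{equation}\label{small}
\|\R W_\nu\|_\infty\le C2^{-\nu\tau}\le CN^{-5}.
\end{equation}
As $\psi$ is radial, the Radon transform of $2^{-\nu\tau}\psi(2^\nu(\cdot-x))$ has the form $w(s-x\cdot\theta)$. The function $w$ vanishes outside $(-2^{-\nu-1},2^{-\nu-1})$ and satisfies $\|w\|_2^2=c\,2^{-\nu(2\tau+3)}$. Set
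\[
b_N:=\tfrac14\|w\|_2^2,\qquad\epsilon:=b_N^2/N .
\]
We have $2^{-\nu}\asymp N^{-8-10/\kappa}$, and so $N^{-K}\le\epsilon\le1$ for large $N$, where $K$ depends only on $\alpha$ and $\tau$. For a polynomial $P$ write
\[
M_P(\phi):=\int_{-\pi}^\pi P(U(s,\phi))\,ds .
\]
Let $E_N$ be the event that $|I|\ge2/N$ and that some $P$ of degree at most $N$ satisfies $\|P''\|_I=1$ and $\|M_P\|_\infty\le\epsilon$. In Steps 1--4 we prove that, for large $N$,
\begin{equation}\label{EN}
\PP(E_N)\le(C/N)^{N+1}.
\end{equation}

\smallskip\noindent\emph{Step 1: reduction to finitely many polynomials.}
We condition on the coefficients of all levels other than $\nu$. This fixes $U_*:=\R(g-W_\nu)$ and its range $I_*$. By \eqref{small}, the endpoints of $I$ and $I_*$ differ by at most $CN^{-5}$. We may assume $|I_*|\ge1/N$, since otherwise $E_N$ cannot occur. On $E_N$, inequality \eqref{extend} shows that $\|\cdot\|_I$ and $\|\cdot\|_{I_*}$ differ by at most a factor $2$ on polynomials of degree at most $N$.

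Let $P$ be as in the definition of $E_N$. By \eqref{mass}, subtracting $P'(0)\big(t-(2\pi)^{-1}\int g\big)$ from $P(t)$ changes neither $M_P$ nor $P''$. So we may assume $P'(0)=0$. Then $\|P-P(0)\|_I\le C$, and $\|M_P\|_\infty\le1$ forces $|P(0)|\le C$. Hence, for a suitable constant $C_0$, the polynomial $P$ belongs to
\[
\mathcal S:=\big\{P:\ \deg P\le N,\ \|P\|_{I_*}\le C_0,\ \tfrac12\le\|P''\|_{I_*}\le2\big\}.
\]
This set does not depend on the coefficients of level $\nu$. By comparing volumes, it contains an $\epsilon$-net for $\|\cdot\|_{I_*}$ with at most $(C/\epsilon)^{N+1}$ elements. On $E_N$ some element of the net satisfies $\|M_P\|_\infty\le(1+4\pi)\epsilon\le14\epsilon$. Therefore \eqref{EN} follows by a union bound once we have shown that the conditional probability satisfies
\begin{equation}\label{smallball}
\PP\big(\|M_P\|_\infty\le14\epsilon\big)\le(C\epsilon/b_N)^{2(N+1)}\qquad\text{for each }P\in\mathcal S .
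\end{equation}

\smallskip\noindent\emph{Step 2: a ray on which $P''$ is large.}
Fix $P\in\mathcal S$ and $t_1\in I_*$ with $|P''(t_1)|\ge1/2$. Since $0\in I_*$ and $|I_*|\ge1/N$, there is a $t_0\in I_*$ with $|t_0|\ge N^{-4}$ and $|t_0-t_1|\le2N^{-4}$. By \eqref{extend},
\begin{equation}\label{sign}
P''\text{ has constant sign and }|P''|\ge\tfrac14\text{ on }[t_0-N^{-4},t_0+N^{-4}].
\end{equation}
Choose $(s_0,\phi_0)$ with $U_*(s_0,\phi_0)=t_0$, and let $\theta_0$ be the corresponding direction. Because $\rho^\kappa=N^{-5}$, the integral of $U_*(\cdot,\phi_0)$ over $[s_0-\rho,s_0+\rho]$ has modulus at least $\rho N^{-4}$. The function $g-W_\nu$ is bounded and vanishes outside $\Omega$. By \eqref{strip}, the strip $\{|x\cdot\theta_0-s_0|\le\rho\}$ therefore meets $\Omega$ in a set of area at least $c\rho N^{-4}=cN\delta$. In view of \eqref{layer}, for large $N$ the strip contains a point $x_0\in\Omega$ with $\mathrm{dist}(x_0,\partial\Omega)>3\delta$.

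\smallskip\noindent\emph{Step 3: pairs of bumps.}
For $1\le i\le L$ let $x_i$ and $x_i'$ be points of $2^{-\nu}\mathbb Z^2$ nearest to
\[
x_0-\delta\theta_0^\perp-i\ell\,\theta_0\qquad\text{and}\qquad x_0+\delta\theta_0^\perp+iL\ell\,\theta_0,
\]
respectively. These $2L$ points are distinct and lie within $2\delta$ of $x_0$, so they belong to $Z_\nu$. Moreover,
\begin{equation}\label{diffs}
x_j'-x_l=2\delta\theta_0^\perp+(jL+l)\,\ell\,\theta_0+\mathcal O(2^{-\nu}),\qquad1\le j,l\le L .
\end{equation}
Let $\theta_i$, with angle $\phi_i$, be the unit normal to $x_i'-x_i$ that is closest to $\theta_0$, and put $s_i:=x_i\cdot\theta_i=x_i'\cdot\theta_i$. From $L^2\ell=\delta\rho$ and $\delta\le\rho$ we obtain
\begin{equation}\label{near}
|\phi_i-\phi_0|+|s_i-s_0|\le C\rho .
\end{equation}
The $L^2$ integers $jL+l$ are distinct. Subtracting $x_i'-x_i$ from \eqref{diffs}, we find
\[
|(x_j'-x_l)\cdot\theta_i|\ge\ell\,\theta_0\cdot\theta_i-C2^{-\nu}>2^{-\nu}\qquad\text{whenever }(j,l)\ne(i,i).
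\]
Call $\{s:|s-x\cdot\theta_i|<2^{-\nu-1}\}$ the shadow of $x$ in the view $\phi_i$. We have shown that in this view the shadows of $x_i$ and $x_i'$ coincide, while those of $x_l$ and $x_j'$ are disjoint for every other pair $(j,l)$. In particular, the shadows of the remaining $2L-2$ points do not meet the common shadow of $x_i$ and $x_i'$.

\smallskip\noindent\emph{Step 4: decoupling.}
We now also condition on all coefficients of level $\nu$ except $y:=(\xi_{\nu,x_i})_{i\le L}$ and $y':=(\xi_{\nu,x_i'})_{i\le L}$. Write $F_i(y,y'):=M_P(\phi_i)$. Let $\tilde y,\tilde y'$ be independent copies of $y,y'$, and consider
\[
\Gamma_i:=F_i(y,y')-F_i(\tilde y,y')-F_i(y,\tilde y')+F_i(\tilde y,\tilde y').
\]
This is an integral over $s$. Its integrand vanishes unless $s$ lies both in the shadow of some $x_l$ and in the shadow of some $x_j'$. By Step 3 only the common shadow of $x_i$ and $x_i'$ remains. There we have $U(s,\phi_i)=V_i(s)+(y_i+y_i')\,w(s-s_i)$, where $V_i$ does not depend on $(y,y')$. Hence
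\[
\Gamma_i=\int w(s-s_i)^2\int_{\tilde y_i}^{y_i}\int_{\tilde y_i'}^{y_i'}P''\big(V_i(s)+(u+v)\,w(s-s_i)\big)\,dv\,du\,ds .
\]
Each argument of $P''$ that contributes is a value $U(s,\phi_i)$ for some coefficients in $[0,1]$, with $|s-s_i|\le2^{-\nu}$. By \eqref{small}, \eqref{near} and the H\"older continuity of $U_*$, it lies within $CN^{-5}\le N^{-4}$ of $t_0$. Thus \eqref{sign} gives
\begin{equation}\label{mixed}
|\Gamma_i|\ge b_N\,|y_i-\tilde y_i|\,|y_i'-\tilde y_i'|,\qquad1\le i\le L .
\end{equation}
Let $H(y,y')$ be the indicator of the event $\max_i|F_i(y,y')|\le14\epsilon$. Two applications of the Cauchy--Schwarz inequality yield
\[
\big(\E H(y,y')\big)^4\le\big(\E\,H(y,y')H(\tilde y,y')\big)^2\le\E\,H(y,y')H(\tilde y,y')H(y,\tilde y')H(\tilde y,\tilde y').
\]
If all four indicators equal one, then $|\Gamma_i|\le56\epsilon$ for every $i$. The right sides of \eqref{mixed} are independent, and $\PP(|y_i-\tilde y_i|\,|y_i'-\tilde y_i'|\le u^2)\le4u$ for $u>0$. Consequently
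\[
\E H(y,y')\le\big(4\sqrt{56\epsilon/b_N}\big)^{L/4}=(C\epsilon/b_N)^{2(N+1)}.
\]
This proves \eqref{smallball} and hence \eqref{EN}.

\smallskip\noindent\emph{Step 5: conclusion.}
By the Borel--Cantelli lemma, almost surely $|I|\ge2/N$ and $E_N$ fails for all large $N$. Take such an $N$ and a polynomial $P$ of degree at most $N$ with $\|P''\|_I=1$. Adding an affine function to $P$ changes neither $P''$ nor $D(P\circ U)$. So we may assume that $P'(0)=0$ and that $M_P$ has mean zero. Then $\|M_P\|_\infty>\epsilon$, and $M_P$ has $\kappa$-H\"older constant at most $C$. Its Fej\'er mean of a suitable order $Q\le C\epsilon^{-1/\kappa}$ therefore differs from it by at most $\epsilon/2$. It follows that
\[
\frac\epsilon2\le\sum_{0<|l|\le Q}\Big|\int_{-\pi}^\pi M_P(\phi)e^{-il\phi}\,d\phi\Big|\le CQ^{5/2}D(P\circ U).
\]
As $\epsilon\ge N^{-K}$, this is \eqref{calib} with $r=\lceil K(1+5/(2\kappa))\rceil$, for all large $N$. Polynomials of smaller degree are covered by enlarging the constant.\qed

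\subsection{Proof of Corollary \ref{cor1}}

We first extend \eqref{calib} to smooth functions. Let $f\in C^{j+2}(I)$ and let $M\ge2$ be an integer. Applying \eqref{calib} to the polynomial of degree at most $M$ given by \eqref{jackson}, and using $D(\cdot)\le C\|\cdot\|_\infty$, we obtain
\begin{equation}\label{smoothcalib}
\|f''\|_I\le CM^rD(f\circ U)+CM^{r-j}\|f''\|_{C^j(I)} .
\end{equation}
Now take $f:=\tilde\Lambda^{-1}\circ\Lambda$ and $j:=\beta-2$. Then $\|f''\|_{C^j(I)}\le C$, $f(0)=0$ and $f'(0)=1$. Since $\tilde\Lambda^{-1}$ has Lipschitz constant at most $A$, we have $\|f\circ U-\R\tilde g\|_2\le A\delta$. Together with $D(\R\tilde g)=0$ this gives $D(f\circ U)\le C\delta$. Choose $M\asymp\delta^{-1/j}$ in \eqref{smoothcalib}, or let $M\to\infty$ if $\delta=0$. We get $\|f-\id\|_I\le C\delta^{1-r/j}$. Inequality \eqref{holder} follows from
\[
\Lambda-\tilde\Lambda=\tilde\Lambda\circ f-\tilde\Lambda,\qquad\R\tilde g-U=(\R\tilde g-f\circ U)+(f-\id)\circ U .
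\]
The last assertion holds because $\R$ is injective, by \eqref{slice}.\qed

\subsection{Proof of Lemma \ref{lem2}}

As $D(h\circ m)=0$, we have $D(h\circ\hat m)=D(h\circ\hat m-h\circ m)$. For $\alpha=1/2$ this is at most $C\|\hat m-m\|_2$, and the claim follows from Lemma \ref{lem1} and $t_n^{-1}\asymp n^{-1/4}$.

Let $\alpha>1/2$, so that $a>1$. By Taylor's formula,
\[
D(h\circ\hat m)\le D\big((h'\circ m)(\hat m-m)\big)+C\|\hat m-m\|_2^2 .
\]
The last term has expectation $\mathcal O(t_n^{-2a})=\mathcal O(n^{-1/2})$, because $t_n^{a+1}\asymp n^{1/2}$. For the first term put $w_l:=(h'\circ m)e^{il\phi}$. By Proposition \ref{prop1}, $m$ is bounded in the Sobolev space $H^1(\T)$, and so $\|w_l\|_{H^1}\le C|l|$ for $l\ne0$. With $\Pi=\Pi_{t_n}$,
\[
\langle\hat m-m,w_l\rangle=\langle Y-\E Y,\Pi w_l\rangle+\langle\E Y-m,\Pi w_l\rangle-\langle m-\Pi m,w_l-\Pi w_l\rangle .
\]
The first two summands have second moments $\mathcal O(n^{-1})$, by \eqref{noise} and \eqref{sampling} below. The third is at most $Ct_n^{-a}|l|t_n^{-1}\le C|l|n^{-1/2}$ in modulus. Hence
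\[
\E D\big((h'\circ m)(\hat m-m)\big)^2\le Cn^{-1}\sum_{l\ne0}l^{-2},
\]
which completes the proof.\qed

\subsection{Proof of Theorem \ref{thm2}}

Let $\beta>\max\{a+1,2r+2\}$, and assume for now only that
\begin{equation}\label{Ncond}
N^{8r+2}=o(t_n^{\kappa/4}).
\end{equation}
Note that $|J|\ge|I|/A>0$.

\smallskip\noindent\emph{Step 1: conditioning of the least squares problem.}
Let $\Delta$ be a polynomial of degree at most $N$ with $\Delta(0)=\Delta'(0)=0$, and put $f:=\Delta\circ\Lambda$. Then $f(0)=f'(0)=0$, so $\|\Delta\|_J=\|f\|_I\le C\|f''\|_I$. By \eqref{markov} and the chain rule,
\[
\|f''\|_{C^{2r}(I)}\le CN^{4r+4}\|\Delta\|_J\le CN^{8r}\|\Delta\|_J .
\]
Apply \eqref{smoothcalib} with $j=2r$ and $M=C_1N^8$. If the integer $C_1$ is large enough, the last term can be absorbed into the left side, and we obtain
\begin{equation}\label{cond}
\|\Delta\|_J\le CN^{8r}D(\Delta\circ m).
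\end{equation}
By Lemma \ref{lem1}, the event $\mathcal A_n:=\{\|\hat m-m\|_\infty\le t_n^{-\kappa/4}\}$ has probability tending to one. On $\mathcal A_n$, inequality \eqref{extend} shows that every polynomial $Q$ of degree at most $N$ satisfies
\begin{equation}\label{plug}
|Q\circ\hat m-Q\circ m|\le CN^2\|Q\|_J\,|\hat m-m|\qquad\text{on }\T .
\end{equation}
By \eqref{Ncond} and \eqref{plug}, we may replace $m$ by $\hat m$ in \eqref{cond} on $\mathcal A_n$ for large $n$, at the cost of doubling the constant.

\smallskip\noindent\emph{Step 2: the response curve.}
Let $J_+$ be the interval $J$ enlarged by a fixed positive amount on each side. Take any $P\in\mathcal P_N$ and put $e_N:=\|P-h\|_{C^1(J_+)}$ and $\Delta:=\hat h-P$. On $\mathcal A_n$ the values of $\hat m$ lie in $J_+$ for large $n$, so the definition of $\hat h$ gives
\[
D(\Delta\circ\hat m)\le2D(P\circ\hat m)\le2D(h\circ\hat m)+Ce_N .
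\]
Step 1, Lemma \ref{lem2} and \eqref{markov} now yield
\begin{equation}\label{oracle}
N^2\|\Delta\|_J+\|\hat h-h\|_{C^1(J)}=\mathcal O_P(u_n),\qquad u_n:=N^{8r+2}(d_n+e_N).
\end{equation}

We may assume $\eta$ so small that $n^\eta d_n\le n^{-\alpha/(2\alpha+3)}$. Choose $\gamma>0$ such that $N=\lceil n^\gamma\rceil$ satisfies \eqref{Ncond} and $(8r+2)\gamma\le\eta$. Then increase $\beta$ until $\gamma(\beta-2)\ge1/2$. By \eqref{jackson} we can take $e_N\le CN^{2-\beta}\le Cn^{-1/2}$, and \eqref{rateh} follows.

If $\Lambda$ is analytic, we can take $e_N\le Ce^{-cN}$. For $N=\lceil\log^2n\rceil$ this gives $u_n\le C(\log n)^{16r+4}d_n$. In the polynomial case we take $J_+$ so small that $e_N=0$, and $u_n\le Cd_n$. In all three cases $u_n=\mathcal O(t_n^{-\alpha})$.

\smallskip\noindent\emph{Step 3: the image.}
For $f$ on $\RR\times[-\pi,\pi]$ put
\[
[f]^2:=\iint|\sigma|\,|\F_1f(\sigma,\phi)|^2\,d\sigma\,d\phi=c\iiint\frac{|f(s,\phi)-f(s',\phi)|^2}{|s-s'|^2}\,ds\,ds'\,d\phi .
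\]
The Fourier transform of $\mathcal B_tf$ vanishes outside the disc of radius $t$. At $\sigma\theta$, with $0<\sigma\le t$, it is the average of $\F_1f(\sigma,\phi)$ and $\F_1f(-\sigma,\phi+\pi)$. Plancherel's theorem, \eqref{slice} and \eqref{class} therefore give
\[
\|\mathcal B_tf\|_2\le C\min\{t^{1/2}\|f\|_2,[f]\},\qquad[U]\le C\|g\|_2,\qquad\|\mathcal B_tU-g\|_2\le Ct^{-\alpha}.
\]
With $f:=\hat h\circ\Lambda-\id$ we decompose
\[
\hat g-g=\mathcal B_{t_n}(\hat h\circ\hat m-\hat h\circ m)+\mathcal B_{t_n}(f\circ U)+(\mathcal B_{t_n}U-g).
\]
On $\mathcal A_n$ we have $|\hat h\circ\hat m-\hat h\circ m|\le C(1+N^2\|\Delta\|_J)|\hat m-m|$, by $\hat h=P+\Delta$ and \eqref{plug}. By Lemma \ref{lem1} and \eqref{oracle}, the first term thus has norm $\mathcal O_P(t_n^{1/2-a})=\mathcal O_P(t_n^{-\alpha})$.

For the second term note that $f(0)=0$ and $\|f'\|_I\le A\|\hat h'-h'\|_J$. The second expression for $[\cdot]$ shows that $[f\circ U]\le\|f'\|_I[U]=\mathcal O_P(u_n)=\mathcal O_P(t_n^{-\alpha})$. The third term has norm $\mathcal O(t_n^{-\alpha})$. This proves \eqref{rateg}.\qed

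\subsection{Proof of Corollary \ref{cor2}}

Apply \eqref{plug} to $Q=\hat h'-1$. Since $m(\T)=J$, on $\mathcal A_n$ and for large $n$ we have $\frac12\|Q\|_J\le S_n\le2\|Q\|_J$. By \eqref{rateh},
\[
\|Q\|_J=\|h'-1\|_J+\mathcal O_P(n^\eta d_n).
\]
Under the hypothesis $\|h'-1\|_J=0$. In general $\|h'-1\|_J\ge A^{-1}\|\Lambda'-1\|_I$. Both assertions follow.\qed

\subsection{Proof of Proposition \ref{prop2}}

Choose $\nu$ with $2^{\nu(2\alpha+3)}\asymp n$, and condition on the coefficients of all other levels. The remaining vector $\xi$ is uniform on $[0,1]^L$, where now $L:=|Z_\nu|\asymp2^{2\nu}$. Let $\PP$ be the joint law of $\xi$ and the data. Let $\mathbb Q$ be the law under which $\xi$ is uniform and the data are generated independently of $\xi$, with all coefficients of level $\nu$ set to $1/2$.

A line meets at most $C2^\nu$ bumps of level $\nu$, and the integral of each along the line is at most $C2^{-\nu(\alpha+1)}$. The variables $\xi_{\nu,x}-1/2$ are independent and centred, and $\Lambda$ is Lipschitz. Hence the Kullback--Leibler divergence satisfies
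\[
\mathrm{KL}(\PP,\mathbb Q)\le Cn\,2^\nu\,2^{-2\nu(\alpha+1)}\le CL .
\]

Let $E$ be the event in the proposition. Images with coefficient vectors $\xi$ and $\xi'$ are at distance $\|\psi\|_2\,2^{-\nu(\alpha+1)}|\xi-\xi'|$ in $L^2$. For given data, the vectors $\xi$ for which $E$ occurs therefore lie in a Euclidean ball of radius $Cc\sqrt L$. Such a ball has volume at most $(Cc)^L$, and so $\mathbb Q(E)\le(Cc)^L$. The data processing inequality gives
\[
\PP(E)\log\big(1/\mathbb Q(E)\big)\le\mathrm{KL}(\PP,\mathbb Q)+\log2 .
\]
Thus $\PP(E)\le C/\log(1/(Cc))$ for small $c$, with constants that depend neither on $c$ nor on the conditioning. It remains to choose $c$ small enough.\qed

\subsection{Proof of Theorem \ref{thm3}}

We write $\mathcal O(\omega^{-\infty})$ for a quantity that is $\mathcal O(\omega^{-j})$ for every $j$.

\smallskip\noindent\emph{Step 1: the lowest levels of $U$.}
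Let $H(\phi)$ be the support function of $\Omega$, so that $H\theta+H'\theta^\perp$ is the boundary point with outer normal $\theta$. Let $G(d,t,\phi)$ be the signed distance of $(H-d)\theta+(H'+t)\theta^\perp$ from $\partial\Omega$, counted positive inside. At $d=t=0$ we have $G=\partial_tG=0$, $\partial_dG=1$ and $\partial_t^2G<0$. By the Morse lemma with parameters, a smooth change of the variable $t$ gives $G=e(d,\phi)-v^2$, where $e(d,\phi)/d$ is smooth and positive. For small $d>0$, and with a smooth positive function $b_1$,
\begin{align*}
U(H(\phi)-d,\phi)&=\int_{v^2<e}(e-v^2)^\lambda\,b_1(v,d,\phi)\,dv\\
&=e^{\lambda+1/2}\int_{-1}^1(1-u^2)^\lambda\,b_1(u\sqrt e,d,\phi)\,du=d^{\lambda+1/2}\,b_2(d,\phi).
\end{align*}
The function $b_2$ is positive and smooth up to $d=0$, because the last integral is even in $\sqrt e$. Differentiation shows that, for small $d=H(\phi)-s>0$,
\[
\partial_sU\ne0,\qquad-\partial_\phi U/\partial_sU=H'(\phi)+\mathcal O(d).
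\]
Hence the point
\begin{equation}\label{envelope}
X(s,\phi):=s\theta-\frac{\partial_\phi U(s,\phi)}{\partial_sU(s,\phi)}\,\theta^\perp
\end{equation}
has signed distance $d+\mathcal O(d^2)$ from $\partial\Omega$. It therefore lies in $\Omega$ for $0<d\le d_1$, if $d_1$ is small. The same holds on the mirrored set, since $X(-s,\phi+\pi)=X(s,\phi)$.

The image $g$ has a nonnegative continuous minorant that is positive in an inner collar of $\partial\Omega$. By compactness, $U\ge c_1>0$ on all lines that meet $\Omega$ and have distance at least $d_1$ from both parallel tangents. Fix a nonzero real $\chi\in C_c^\infty((0,c_1))$. Near the compact support of $\chi\circ U$ the function $U$ is then smooth with $\partial_sU\ne0$. The map $X$ sends this support to a compact set $\mathcal X\subset\Omega$.

\smallskip\noindent\emph{Step 2: oscillating functions of $U$ are almost Radon transforms.}
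For $\omega\ge1$ let $F_\omega:=\chi(U)e^{i\omega U}$. Take an even $\vartheta\in C_c^\infty(\RR\setminus\{0\})$ that equals $1$ near all values of $\partial_sU$ on the support of $\chi\circ U$. Define $f_\omega$ by
\[
\F f_\omega(\sigma\theta):=\vartheta(\sigma/\omega)\,\F_1F_\omega(\sigma,\phi).
\]
This is consistent because $F_\omega(-s,\phi+\pi)=F_\omega(s,\phi)$. It defines a Schwartz function, because $\vartheta$ vanishes near $0$. By \eqref{slice},
\[
\F_1(\R f_\omega-F_\omega)=(\vartheta(\sigma/\omega)-1)\,\F_1F_\omega .
\]
Where the first factor is nonzero we have $|\omega\partial_sU-\sigma|\ge c(\omega+|\sigma|)$ on the support of $\chi\circ U$. Repeated integration by parts in $s$ gives $\|\R f_\omega-F_\omega\|_\infty=\mathcal O(\omega^{-\infty})$.

By Fourier inversion,
\[
f_\omega(x)=\frac{\omega^2}{8\pi^2}\iiint|\sigma|\,\vartheta(\sigma)\,\chi(U(s,\phi))\,e^{i\omega\{\sigma(x\cdot\theta-s)+U(s,\phi)\}}\,ds\,d\sigma\,d\phi .
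\]
In particular $\|f_\omega\|_{C^\beta}\le C\omega^{\beta+2}$. The gradient of the phase in $(\sigma,s,\phi)$ is
\[
\big(x\cdot\theta-s,\ \ \partial_sU-\sigma,\ \ \sigma\,x\cdot\theta^\perp+\partial_\phi U\big).
\]
By \eqref{envelope} it can vanish only if $x\in\mathcal X$. For $x$ outside a fixed neighbourhood of $\mathcal X$, its length is at least $c(1+|x|)$ on the support of the integrand, while each derivative of the phase is $\mathcal O(1+|x|)$. For such $x$, integration by parts gives $f_\omega(x)=\mathcal O\big((\omega(1+|x|))^{-j}\big)$ for every $j$. Let $\zeta\in C_c^\infty(\Omega)$ be real and equal to $1$ near $\mathcal X$. Then $v_\omega:=\zeta\,\mathrm{Re}f_\omega$ satisfies
\begin{equation}\label{almost}
\|\R v_\omega-\chi(U)\cos(\omega U)\|_\infty=\mathcal O(\omega^{-\infty}).
\end{equation}

\smallskip\noindent\emph{Step 3: the alternatives.}
Define $\omega=\omega_n$ by $\omega^{-(\beta+3)}=n^{-\eta/2}$, and put
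\[
h_n(t):=t+n^{-\eta/2}\chi(t)\cos(\omega t),\qquad\Lambda_n:=h_n^{-1},\qquad g_n:=g+n^{-\eta/2}v_\omega .
\]
Both $h_n-\id$ and $g_n-g$ tend to $0$ in $C^\beta$, and $h_n=\id$ near $0$. Hence $\Lambda_n\in\LL(\beta)$ for large $n$, and $g_n\in\G(\alpha)$. By \eqref{almost} we have $\R g_n=h_n\circ U+\mathcal O(\omega^{-\infty})$. Therefore $\Lambda_n\circ\R g_n=U+\mathcal O(n^{-j})$ uniformly, for every $j$.

Since $\partial_sU\ne0$ on the support of $\chi\circ U$, we have $\|\chi(U)\cos(\omega U)\|_2^2\to\frac12\|\chi(U)\|_2^2>0$. The operator $\R$ is bounded on $L^2$ of the disc, so $\|g_n-g\|_2\ge cn^{-\eta/2}$. As $h_n$ maps $[0,c_1]\subset I$ onto itself, also $\|\Lambda_n-\id\|_I\ge cn^{-\eta/2}$.

If $g$ were calibrating of order $r$, these bounds would contradict Corollary \ref{cor1} for $\beta>r+2$. Finally, for standard normal errors the Kullback--Leibler divergence between the two laws is at most $n\|\Lambda_n\circ\R g_n-U\|_\infty^2\to0$. Pinsker's inequality completes the proof.\qed

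\section{Auxiliary results}\label{appB}

\subsection{Uniform bounds for polynomials}

The following facts can be found in \cite{DL}. Let $I$ be a compact interval and $Q$ a polynomial of degree at most $N$. Markov's inequality gives
\begin{equation}\label{markov}
\|Q^{(j)}\|_I\le(2N^2/|I|)^j\,\|Q\|_I,\qquad j\ge0 .
\end{equation}
Inserting this into the Taylor expansion about $t_0\in I$, we get for all real $t$, also outside $I$,
\begin{equation}\label{extend}
|Q(t)-Q(t_0)|\le\big(\exp\{2N^2|t-t_0|/|I|\}-1\big)\|Q\|_I .
\end{equation}
Now let $0\in I$, $f\in C^{j+2}(I)$ and $M\ge2$. We apply Jackson's theorem to $f''$ and integrate twice. This yields a polynomial $P$ of degree at most $M$ with $P(0)=f(0)$, $P'(0)=f'(0)$ and
\begin{equation}\label{jackson}
\|P-f\|_{C^2(I)}\le CM^{-j}\|f''\|_{C^j(I)} .
\end{equation}
Here $C$ depends only on $j$ and an upper bound for $|I|$. If $f$ is real analytic near $I$, Bernstein's theorem allows us to replace the right side by $Ce^{-cM}$.

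\subsection{Proof of Proposition \ref{prop1}}

Condition \eqref{class} says that $g$ lies in the Besov space $B^\alpha_{2,\infty}(\RR^2)$. Likewise, $\|f\|_2+\sup_{t\ge1}t^a\|f-\Pi_tf\|_2$ is an equivalent norm on $B^a_{2,\infty}(\T)$. Let $\zeta\in C_c^\infty(\{|x|<2\})$ equal $1$ on the unit disc. For every $t\ge0$ the map $f\mapsto\R(\zeta f)$ is bounded from $H^t(\RR^2)$ to $H^{t+1/2}(\T)$, with smoothness measured in both variables (see \cite{Natterer}, Section II.5). Real interpolation gives $U\in B^a_{2,\infty}(\T)$. For $\alpha>1/2$ this space embeds into the H\"older space $C^\kappa(\T)$, and for $\alpha=1/2$ H\"older continuity is assumed.

Identity \eqref{strip} holds for almost every $\phi$ by Fubini's theorem. Both sides are continuous in $\phi$, so it holds for all $\phi$.

The last assertion follows from the composition estimate
\[
\|\Lambda\circ U\|_{B^a_{2,\infty}}\le C\,\|\Lambda'\|_{C^{\beta-1}}\,\|U\|_{B^a_{2,\infty}}\big(1+\|U\|_\infty^{\beta-1}\big),
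\]
which is valid for $\Lambda(0)=0$ and $\beta>a+1$ (see \cite{RS}, Section 5.3.4). It transfers to the torus by localization.\qed

\subsection{Proof of Lemma \ref{lem1}}

We first show that
\begin{equation}\label{sampling}
\|\E Y-m\|_\infty\le Cn^{-\kappa/2},\qquad\|\E Y-m\|_2\le Cd_n .
\end{equation}
The cells have diameter $\mathcal O(n^{-1/2})$, and $m$ is $\kappa$-H\"older. This gives the first bound, and also the second if $\alpha=1/2$. For $\alpha>1/2$ fix $0<u<\min\{a-1,1\}$. By Proposition \ref{prop1}, $m$ is bounded in $H^{1+u}(\T)$. On a cell $B$, rescaled to unit size, Sobolev's embedding and Poincar\'e's inequality give
\[
\sup_{z,z'\in B}|m(z)-m(z')|^2\le C\int_B|\nabla m|^2+Cn^{-u}\int_B\int_B\frac{|\nabla m(z)-\nabla m(z')|^2}{|z-z'|^{2+2u}}\,dz\,dz' .
\]
The constant is uniform because the cells have bounded aspect ratio. Multiplying by the area $\mathcal O(n^{-1})$ and summing over the cells proves \eqref{sampling}.

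For $w\in L^2(\T)$ we have $\langle Y-\E Y,w\rangle=\sum_\k c_\k\varepsilon_\k$ with $c_\k:=\int_{B_\k\cup B_\k^*}\bar w$. The Cauchy--Schwarz inequality gives $\sum_\k|c_\k|^2\le Cn^{-1}\|w\|_2^2$. By the Marcinkiewicz--Zygmund inequality,
\begin{equation}\label{noise}
\big(\E|\langle Y-\E Y,w\rangle|^3\big)^{1/3}\le Cn^{-1/2}\|w\|_2 .
\end{equation}
Now write, with $\Pi=\Pi_{t_n}$,
\[
\hat m-m=\Pi(Y-\E Y)+\Pi(\E Y-m)+(\Pi m-m).
\]
The kernel of $\Pi$ has $L^2$ norm $\mathcal O(t_n)$. By \eqref{noise},
\[
\big(\E\|\Pi(Y-\E Y)\|_3^3\big)^{1/3}\le Ct_nn^{-1/2}\asymp t_n^{-a}.
\]
The other two terms have $L^2$ norms $\mathcal O(d_n)$ and $\mathcal O(t_n^{-a})$. Since $d_n\le Ct_n^{-a}$, the first assertion follows.

For the second assertion we use Nikol'skii's inequality $\|\Pi f\|_\infty\le Ct_n^{2/3}\|\Pi f\|_3$. It gives $\E\|\Pi(Y-\E Y)\|_\infty\le Ct_n^{2/3-a}\le Ct_n^{-1/3}$. The norm of $\Pi$ on $L^\infty(\T)$ is $\mathcal O(\log^2t_n)$. By \eqref{sampling} and Jackson's theorem, the two deterministic terms are therefore uniformly bounded by $C(n^{-\kappa/2}+t_n^{-\kappa})\log^2t_n$. All these bounds are $\mathcal O(t_n^{-\kappa/2})$.\qed

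\end{document}
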